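# Which Carrots and Sticks Keep Traffic Predictable? A Dichotomy for Regular Network-Agnostic Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which tolls and subsidies leave a congestion game predictable when users differ in their sensitivity to money? This work answers the question for network-agnostic mechanisms that are *regular*: roughly, observed costs are piecewise smooth, non-negative, and increasing exactly when latency is. If such a mechanism is nominally equivalent to flow-independent prices, the game has a convex potential. We show that every other regular mechanism, including the marginal-cost toll on quadratic latencies, loses predictability under arbitrarily small heterogeneity. For every sensitivity distribution other than a point mass, a network with one origin and one destination can have exponentially many Nash flows. Approximating one is PPAD-hard, at a constant accuracy that depends on the mechanism and the distribution. With any two sensitivities and several origins, every Nash flow can be unstable under replicator dynamics. For polynomial latencies of degree at most $p\ge2$, we also find the best price of anarchy on the predictable side. It is attained by a mechanism nominally equivalent to a flat subsidy, and every regular mechanism that does better has PPAD-hard Nash flows.

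## I. Introduction

When many users share an infrastructure, their individual choices can be collectively wasteful. In road networks the usual remedy is to price the edges, and a pricing rule is judged by its *price of anarchy*: the worst ratio between the total latency of a Nash flow and that of an optimal flow. A designer also needs to forecast the traffic that the prices will produce. For identical users this poses no difficulty. Nash flows minimize a convex potential [4], and natural adjustment processes find them [5].

Real users differ in how they trade time against money. A designer who knows the network, the demand and the users can still enforce the optimum with fixed tolls [6]. Otherwise, one turns to *network-agnostic* mechanisms, which price an edge using only its latency function and current flow. Large tolls of this kind bring the price of anarchy close to one [3]. Ferguson, Brown and Marden [1], [2] compared tolls with subsidies by grouping mechanisms into *nominally equivalent* families, whose members act identically on homogeneous users. Within a family, subsidies need smaller payments, while tolls keep more of their efficiency under heterogeneity.

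This paper asks which mechanisms keep their *predictability* under heterogeneity, and how efficient those mechanisms can be.

Flow-independent prices are known to give a convex problem for any population; see [8]. Marcotte and Zhu [7] showed that flow-dependent prices destroy monotonicity of the cost map, and Farokhi et al. [9] characterized when heterogeneous routing games have a potential. These results show where the standard methods stop applying, but not that equilibria become hard to find. When the cost functions of each user class can be chosen freely, equilibria may be non-unique [10], and Klimm and Warode [11] proved that computing one is PPAD-complete. That is the closest earlier hardness result. Here no such freedom is available. All users face the same latencies and prices, and both the mechanism and the sensitivity distribution are fixed before the network is built.

The results, all for regular mechanisms (Definition 1), are as follows.

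**Proposition 1:** Mechanisms nominally equivalent to flow-independent prices are predictable. This direction is standard.

**Theorem 1:** Under any fixed heterogeneous distribution, every other mechanism admits exponentially many Nash flows and makes them PPAD-hard to approximate, even with one origin-destination pair. With two sensitivities and several origins, it also admits a game whose Nash flows are all unstable under replicator dynamics.

**Theorem 2:** For polynomial latencies of degree at most $p\ge 2$, the best price of anarchy of a predictable mechanism is an explicit number $\Gamma_p\sim p/(4\ln p)$.

## II. Preliminaries

### A. System Model

A routing problem consists of a directed graph, with parallel edges allowed, and origin-destination pairs, each carrying an arbitrary mass of non-atomic users. Edge $e$ carries flow $f_e$ and has latency $\ell_e(f_e)$. The total latency is $\mathcal L(f)=\sum_e f_e\ell_e(f_e)$.

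Latencies come from a class $\mathcal C$ of non-negative $C^1$ functions on $[0,\infty)$, each either constant or strictly increasing. We assume that $\mathcal C$ contains the constant $1$ and some non-constant function. An edge of latency $1$ is a *unit edge*. The main example is $\mathcal C_p$, the polynomials of degree at most $p$ with non-negative coefficients.

### B. Incentives & Heterogeneity

Each edge has an incentive function $\tau_e$. User $x$ has a sensitivity $s_x\in[S_{\rm L},S_{\rm U}]$, where $0<S_{\rm L}<S_{\rm U}$ and units are chosen so that this interval contains $1$. On path $P$ the user observes the cost
$$J_x(P,f)=\sum_{e\in P}\big(\ell_e(f_e)+s_x\tau_e(f_e)\big).$$
In an *$\varepsilon$-Nash flow*, almost every user's path costs at most $\varepsilon$ more than that user's cheapest path. A *Nash flow* is the case $\varepsilon=0$. One exists whenever costs are continuous [14].

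A *population* is a set of users with a common origin, destination and sensitivity. For finitely many populations, the *replicator dynamics* with speeds $\omega_i>0$ are
$$\dot f_{i,P}=\omega_i f_{i,P}\big(\bar J_i(f)-J_i(P,f)\big),$$
where $f_{i,P}$ is the mass of population $i$ on path $P$ and $\bar J_i$ is its average cost.

### C. Incentive Mechanisms & Performance Metrics

A network-agnostic mechanism $T$ sets $\tau_e=T(\ell_e)$. We do not assume that $T$ is linear or continuous in $\ell$. Write $c_\ell(s,f)=\ell(f)+sT(\ell)[f]$.

**Definition 1.** A mechanism $T$ is *regular* if each $T(\ell)$ is continuous and is $C^1$ outside a finite set, and for every $s\in[S_{\rm L},S_{\rm U}]$:

- $c_\ell(s,\cdot)$ is non-negative, and is positive when $\ell=1$;
- $c_\ell(s,\cdot)$ is strictly increasing if $\ell$ is, and constant if $\ell$ is.

For example, the marginal-cost toll $T^{\rm mc}(\ell)[f]=f\ell'(f)$ is regular on $\mathcal C_p$.

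The price of anarchy $\mathrm{PoA}(\mathcal C,T)$ is the supremum of $\mathcal L(f)/\mathcal L(f^{\rm opt})$ over routing problems with latencies in $\mathcal C$, sensitivities in $[S_{\rm L},S_{\rm U}]$, and Nash flows $f$.

### D. Tolls, Subsidies & Flat Prices

A mechanism is a *toll* if its incentives are non-negative and a *subsidy* if they are non-positive. It is *flat* if each $T(\ell)$ is a constant function. As in [1], the mechanisms $\lambda T(\ell)+(\lambda-1)\ell$ with $\lambda>0$ are *nominally equivalent* to $T$.

**Definition 2.** A mechanism is *nominally flat* if it is nominally equivalent to a flat mechanism. That is, for some $\kappa>-1$ and constants $h_\ell$,
$$T(\ell)[f]=\kappa\ell(f)+h_\ell\qquad\text{for all }\ell\in\mathcal C.$$

For such a mechanism, regularity gives $1+s\kappa>0$. Dividing by this factor, a user of sensitivity $s$ behaves as if edge costs were
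$$\ell(f)+\frac{s}{1+s\kappa}\,h_\ell. \tag{1}$$

### E. Summary of Contributions

Two questions are addressed.

1. Which regular mechanisms guarantee unique, stable and computable Nash flows for heterogeneous users?
2. What is the best price of anarchy among those mechanisms?

Section III shows that each of the three properties singles out the nominally flat mechanisms, assuming for the third that PPAD has no polynomial-time algorithm. Section IV answers the second question for polynomial latencies.

## III. General Results

### A. Nominally Flat Incentives

**Proposition 1.** *Let $T$ be regular and nominally flat.*

*(a) In every game, all Nash flows have the same edge latencies.*

*(b) With finitely many populations, the replicator dynamics converge to the set of Nash flows, for any speeds and any initial state that uses all paths.*

*(c) With finitely many populations, latencies in $\mathcal C_p$ and rational data, an $\varepsilon$-Nash flow can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

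These are the usual potential arguments [4], [5], [8], [18]. A proof is included in the appendix.

### B. All Other Incentives

**Theorem 1.** *Let $T$ be regular and not nominally flat. Let $\nu$ be any probability distribution on $[S_{\rm L},S_{\rm U}]$ other than a point mass.*

*(a) For every $n$, there is an acyclic game with one origin-destination pair, $O(n)$ edges and sensitivity distribution $\nu$ that has $2^n$ Nash flows with pairwise different vectors of edge latencies.*

*(b) For any $s_1\ne s_2$ in $[S_{\rm L},S_{\rm U}]$, there is a game with one destination and finitely many populations, each of sensitivity $s_1$ or $s_2$, in which every Nash flow is linearly unstable under the replicator dynamics, for every choice of speeds.*

*(c) There is a constant $\varepsilon=\varepsilon(T,\nu)>0$ for which the following problem is PPAD-hard: given an acyclic game with one origin-destination pair and sensitivity distribution $\nu$, find the edge flows of some $\varepsilon$-Nash flow, each to within $\varepsilon$. Three fixed latency functions suffice.*

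The theorem does not depend on the sign or size of the payments. The distribution $\nu$ may be smooth and arbitrarily concentrated. The statements are worst-case, and no attempt is made to optimize $\varepsilon$. The following example shows the effect behind the proof.

**Example 1.** *Marginal-Cost Tolls.* On affine latencies, $T^{\rm mc}(\ell)=\ell-\ell(0)$ is nominally flat. On $\mathcal C_2$ it is not. An edge of type A, with latency $f^2$, is observed as $(1+2s)f^2$. An edge of type B, with latency $f$, is observed as $(1+s)f$.

Place edges of types A, B, A, B, … side by side. Let users with $s=2$ choose between each A and the next B, and users with $s=1$ between each B and the next A. Suppose that all these groups remain indifferent while the latency of the first A rises by $d$. The latency of the next B must rise by $\frac53d$, and that of the next A by $\frac23\cdot\frac53d=\frac{10}9d$. The disturbance grows geometrically along the chain. A long chain therefore acts as an amplifier, from which logic gates can be built.

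*Proof of Theorem 1:* The lemmas stated below are proved in the appendix.

Fix $s_1\neq s_2$, chosen in the support of $\nu$ for parts (a) and (c). Let $\kappa_0=T(1)$, and replace each observed cost by $\hat c_\ell(s,f)=c_\ell(s,f)/(1+s\kappa_0)$. This changes $\varepsilon$ and the speeds only by bounded positive factors. A unit edge now costs $1$ for every user.

**Step 1: Two kinds of edge.**

**Lemma 1.** *There are strictly increasing $\ell_A,\ell_B\in\mathcal C$ and rational $f_A,f_B>0$ such that $T(\ell_X)$ is $C^1$ near $f_X$, the slopes $\alpha_{X,m}=\partial_f\hat c_{\ell_X}(s_m,f_X)$ are positive for $X\in\{A,B\}$ and $m\in\{1,2\}$, and*
$$\rho:=\frac{\alpha_{A,2}/\alpha_{A,1}}{\alpha_{B,2}/\alpha_{B,1}}>1.$$
*Moreover, for some $\ell_0\in\{\ell_A,\ell_B\}$ and rational $f_0>0$, the function $\xi(s)=\hat c_{\ell_0}(s,f_0)$ is strictly monotone.*

Only the latencies $1,\ell_A,\ell_B$ will be used.

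**Step 2: Circuits and a linear model.** The following is a variant of the threshold games of [16]. A *circuit* is a loopless directed multigraph in which each node meets at most six arcs and each arc $a$ has a threshold $t_a\in\{\frac14,\frac24,\dots,\frac74\}$. A *$\delta$-solution* assigns a value $z_v\in\mathbb R$ to each node and an output $y_a\in[0,1]$ to each arc, such that:

- $|z_v-\sum_{a\text{ into }v}y_a|\le\delta$ for each node $v$;
- for each arc $a=(u,v)$, we have $y_a=1$ if $z_u<t_a-\delta$, and $y_a=0$ if $z_u>t_a+\delta$.

**Lemma 2.** *Finding the node values of a $\frac1{10}$-solution of a given circuit is PPAD-hard.*

Set $\delta=\frac1{20}$. Choose an even $k$ with $g:=\rho^{k/2}\ge520$, and put $R=1800kg$ and $\gamma=1/(kg)$.

Give each arc $a$ the variables $y_{a,0},\dots,y_{a,k-1}\in[-1,2]$ and the output $y_a=y_{a,k}\in[0,1]$. Define
$$z_u=\sum_{a\text{ into }u}y_{a,k}+\sum_{a\text{ out of }u}(y_{a,0}-y_{a,k}). \tag{2}$$
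For $a=(u,v)$ and $1\le j\le k$, define
$$\pi_{a,0}=t_a-z_u,\qquad \pi_{a,j}=R(y_{a,j-1}-y_{a,j}),\qquad \pi_{a,k+1}=z_v-z_u.$$
Let $\rho_j=\rho$ for odd $j$ and $\rho_j=1$ for even $j$, and set
$$F_{a,j}(y)=\pi_{a,j+1}-\rho_j\pi_{a,j},\qquad 0\le j\le k. \tag{3}$$
An index $i=(a,j)$ is *satisfied* if $F_i\le\gamma$ unless $y_i$ is at its lower bound, and $F_i\ge-\gamma$ unless $y_i$ is at its upper bound.

**Lemma 3.** *Suppose that all indices $(a,j)$ with $j<k$ are satisfied. Then these variables lie in $(-1,2)$, and $|z_v-\sum_{a\text{ into }v}y_a|\le\delta$ for all $v$. For each $a=(u,v)$,*
$$z_u<t_a-\delta\ \Rightarrow\ F_{a,k}<-1,\qquad z_u>t_a+\delta\ \Rightarrow\ F_{a,k}>1.$$
*In particular, if all indices are satisfied, the values $z_v$ and outputs $y_a$ form a $\delta$-solution.*

**Step 3: A network with many origins.** Choose a rational $f_C>3k(f_A+f_B)$ near which $T(\ell_A)$ is $C^1$ and for which $\alpha_C=\partial_f\hat c_{\ell_A}(s_1,f_C)>0$. Such a point exists because this cost is strictly increasing. Let $\eta>0$ be a small rational number.

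A *road* is a path of edges with a common latency function. The game $G$ has a destination $d$, a vertex for each circuit node, and the following parts.

- *Trunks.* From each node $u$, a road of $\lceil1/(\eta^2\alpha_C)\rceil$ edges of latency $\ell_A$ leads to $d$.
- *Ramps.* For each arc $a=(u,v)$ and $1\le j\le k$, ramp $(a,j)$ leads from a new vertex to $u$. It has $\lceil R/(\eta^2\alpha_{X,1})\rceil$ edges of latency $\ell_X$, where $X=A$ for odd $j$ and $X=B$ for even $j$.
- *Choosing populations.* For $0\le j\le k$, population $(a,j)$ has its own origin and two access roads of unit edges. The *backward* road leads to the start of ramp $(a,j)$, or to $d$ if $j=0$. The *forward* road leads to the start of ramp $(a,j+1)$, or to $v$ if $j=k$. The sensitivity is $s_1$ for even $j$ and $s_2$ for odd $j$.
- *Captive populations.* A population of sensitivity $s_1$ starts at the beginning of each ramp and each trunk. It has only one path.

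If $y_i$ has range $[\underline y_i,\overline y_i]$, population $i$ has mass $\eta(\overline y_i-\underline y_i)$, and we write its forward flow as $\eta(y_i-\underline y_i)$. The captive mass at ramp $(a,j)$ is $f_X-3\eta$ for $j<k$ and $f_X-2\eta$ for $j=k$. At trunk $u$ it is $f_C-\mathrm{outdeg}(u)\frac k2(f_A+f_B)$. Adding up flows gives
$$\text{flow on ramp }(a,j)=f_X+\eta\pi_{a,j}/R,\qquad \text{flow on trunk }u=f_C+\eta z_u. \tag{4}$$

Let $\Delta_i(y)$ be the forward cost minus the backward cost for population $i=(a,j)$. Put $\eta_i=\eta$ for even $j$ and $\eta_i=\eta\,\alpha_{B,1}/\alpha_{B,2}$ for odd $j$. Choose the positive integer lengths of the access roads so that $|\Delta_i(0)-F_i(0)/\eta_i|\le1$.

Now let $\eta\to0$. By (4), $\eta$ times the cost of ramp $(a,j)$ at sensitivity $s_m$ is
$$\text{const}+(\alpha_{X,m}/\alpha_{X,1})\,\pi_{a,j}+o(1).$$
Likewise, $\eta$ times the cost of trunk $u$ at sensitivity $s_1$ is $\text{const}+z_u+o(1)$. The errors and their first derivatives vanish uniformly, since $|\pi_{a,j}|\le3R$ and $|z_u|\le12$. For $0<j<k$, both paths of population $(a,j)$ use trunk $u$, so its cost cancels exactly. Comparing with (3),
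$$\eta_i\Delta_i\to F_i\quad\text{in }C^1,\text{ uniformly over circuits and indices.} \tag{5}$$

Fix $\eta$ so small that $|\eta_i\Delta_i-F_i|\le\gamma/2$ everywhere. Every Nash flow of $G$ then satisfies all indices. All road lengths and masses belong to a finite set that does not depend on the circuit.

**Step 4: Instability.**

**Lemma 4.** *There is a circuit with two nodes $u,u'$, joined by arcs $(u,u')$ and $(u',u)$, with the following properties. In every $\delta$-solution these two arcs have outputs in $(0,1)$, and all other arcs meeting $u$ or $u'$ have outputs in $\{0,1\}$. If $I$ consists of the indices of these two outputs and all $(a,j)$ with $j<k$ and $a$ leaving $u$ or $u'$, then $\det(\partial F_I/\partial y_I)<0$.*

Build $G$ from this circuit. By (5), after decreasing $\eta$, the matrix $Q(y)=[\partial(\eta_i\Delta_i)/\partial y_{i'}]_{i,i'\in I}$ has negative determinant for every $y$. The replicator dynamics take the form
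$$\dot y_i=-\omega_i'(y_i-\underline y_i)(\overline y_i-y_i)\Delta_i(y),\qquad\omega_i'>0.$$

Consider their Jacobian at any Nash flow. By Lemmas 3 and 4, the variables in $I$ are interior, so $\Delta_i=0$ for $i\in I$. These $\Delta_i$ depend only on variables in $I$ and on outputs that are at a bound. The Jacobian row of a variable at a bound vanishes off the diagonal.

The Jacobian is therefore block triangular, and one diagonal block is $-\Omega Q$ with $\Omega$ positive diagonal. Since $\det(\Omega Q)<0$, the matrix $\Omega Q$ has a negative real eigenvalue. Thus the Jacobian has a positive eigenvalue, which proves (b).

**Step 5: One origin and an arbitrary distribution.** We place in front of $G$ a system of lanes on which users sort themselves by sensitivity. Its parameters are integers $H$, $M$ and $K$, with $K$ a multiple of $H$.

Let $\xi_b=b/H$, and choose $\bar b$ with $\xi_{\bar b}>\max\xi$. For $1\le b\le\bar b$, *band* $b$ consists of the users with $\xi(s)\in[\xi_{b-1},\xi_b)$, and $\nu_b$ is its probability. Discard the bands with $\nu_b=0$. Since $s_m$ lies in the support of $\nu$, some remaining band $b_m$ has $\xi(s_m)$ in its closed interval.

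A *lane of type $b$* is a path with $K(\bar b+1-b)$ edges of latency $\ell_0$ and $K(\xi_1+\dots+\xi_{b-1})$ unit edges. Write its cost at flow $f$ as $KC_b(s,f)$. Then $C_b(s,f_0)-C_{b+1}(s,f_0)=\xi(s)-\xi_b$. Summing these differences shows that, for a user in band $b'$,
$$C_b(s,f_0)-C_{b'}(s,f_0)\ge\operatorname{dist}\big(\xi(s),[\xi_{b-1},\xi_b]\big). \tag{6}$$

Choose an integer $N$ such that $Nr/f_0$ is an integer for each of the finitely many possible population masses $r$ in $G$. For a circuit with $n$ nodes, form $G^*$ as follows.

1. Replace every edge of $G$ by $N$ parallel copies, and add a new origin $o$.
2. Remove each population of $G$. If it had mass $r$ and sensitivity $s_m$, join $o$ to its origin by $Nr/f_0$ lanes of type $b_m$.
3. Add *bypass* lanes from $o$ to $d$ until each remaining type $b$ has $n\lceil\nu_bM\rceil$ lanes in total.
4. Send mass $nMf_0$, with sensitivity distribution $\nu$, from $o$ to $d$.

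Given $H$, we take $M$ large enough that at least half the lanes of each type are bypasses. The network is acyclic. A *restriction* of $G^*$ is obtained by deleting one of the two access roads at some of the origins $(a,k)$.

**Lemma 5.** *For every $\zeta>0$ there are $H,M,K$ and $\varepsilon>0$, independent of the circuit, such that in every $\varepsilon$-Nash flow of $G^*$ or of a restriction:*

*(i) every lane carries a flow within $\zeta$ of $f_0$;*

*(ii) for $m=1,2$, almost every user with $|s-s_m|>\zeta$ finds each lane of type $b_m$ costlier than some bypass by more than $\varepsilon$;*

*(iii) the flows on parallel copies of a non-constant edge differ by at most $\zeta$.*

Given such a flow, define $y_i$ so that $(y_i-\underline y_i)/(\overline y_i-\underline y_i)$ is the fraction of the traffic through origin $i$ that goes forward. By (i) and (iii), each copy of a ramp or trunk edge carries the flow (4), up to an error $O(\zeta)$.

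Paths in $G$ have bounded length, and costs are uniformly continuous on bounded sets. For small $\zeta$ we therefore have
$$\big|\eta_i\cdot(\text{forward cost}-\text{backward cost})-F_i(y)\big|\le3\gamma/4. \tag{7}$$
This holds for any forward and backward paths from origin $i$, and any sensitivity within $\zeta$ of that of population $i$. By (ii), almost all users who pass through origin $i$ have such a sensitivity.

Decrease $\varepsilon$ so that $\eta_i\varepsilon\le\gamma/4$. Then every index whose origin retains both access roads is satisfied. Take $\zeta$ and $\varepsilon$ also small enough that, by (4), an $\varepsilon$-accurate flow on a trunk edge determines $z_u$ to within $\delta$.

For (c), note that all parameters are constants depending only on $T$ and $\nu$. Hence $G^*$ has $O(n)$ edges and can be built in polynomial time. By Lemma 3, each of its $\varepsilon$-Nash flows gives a $\delta$-solution. Changing the node values by at most $\delta$ leaves a $2\delta$-solution, and $2\delta=\frac1{10}$. Lemma 2 now proves (c).

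For (a), take $n$ disjoint two-cycles with all thresholds $\frac12$. In each cycle choose one arc $(u,u')$. Delete access roads so as to force its output to be $1$ and the output of $(u',u)$ to be $0$. Take a Nash flow of this restriction.

Lemma 3 gives $|z_u|\le\delta$ and $|z_{u'}-1|\le\delta$, and hence $F_{(u,u'),k}<-1$ and $F_{(u',u),k}>1$. Now restore the deleted roads. By (7), users with $|s-s_1|\le\zeta$ strictly prefer the retained road to the restored one. By (ii), the other users prefer a bypass to any path through a restored road. The flow is thus a Nash flow of $G^*$. The $2^n$ choices give different trunk flows, and so different latencies. ∎

## IV. Polynomial Congestion Games

We now measure the efficiency that must be given up to stay on the predictable side. For $p\ge2$, let
$$w=\left(\frac{(4p)^p}{(p+1)^{p+1}}\right)^{1/(p-1)},\qquad \Gamma_p=\frac4{w(4-w)}.$$
Let $\Pi_p=\big(1-p(p+1)^{-(p+1)/p}\big)^{-1}$ be the price of anarchy without incentives [17].

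| $p$ | 2 | 3 | 4 | $p\to\infty$ |
|---|---|---|---|---|
| $\Pi_p$ | 1.626 | 1.896 | 2.151 | $\sim p/\ln p$ |
| $\Gamma_p$ | 1.036 | 1.098 | 1.168 | $\sim p/(4\ln p)$ |

**Theorem 2.** *Let $p\ge2$.*

*(a) Fix $\theta\in(1-\frac1w,\frac w4)$. For all sufficiently large $\lambda$, the toll $T(\ell)=(\lambda-1)\ell-\lambda\theta\ell(0)$, which is nominally equivalent to the flat subsidy $-\theta\ell(0)$, is regular and has $\mathrm{PoA}(\mathcal C_p,T)=\Gamma_p$.*

*(b) No regular nominally flat mechanism has a smaller price of anarchy. Hence every regular $T$ with $\mathrm{PoA}(\mathcal C_p,T)<\Gamma_p$ suffers all three failures in Theorem 1.*

*(c) Every flat toll has price of anarchy at least $\Pi_p$.*

Regular mechanisms that beat $\Gamma_p$ do exist. The tolls $\kappa(\ell+f\ell')$ of [3] have price of anarchy tending to one as $\kappa\to\infty$. So $\Gamma_p$ is a sharp threshold for predictability, and both carrots and sticks play a part in reaching it. Flat tolls give no worst-case improvement at all. A flat subsidy has the right form, and its equivalent tolls make it robust to heterogeneity.

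The use of large $\lambda$ for robustness comes from [1], [2]. Flat prices that are exactly optimal for latencies $af^p+b$ with a common exponent appear in [12]. The number $\Gamma_p$ is also the unpriced price of anarchy of polynomials without a constant term [13].

*Proof.* Consider the line
$$L(t)=wt-w^2/4=\Gamma_p^{-1}+w(t-1).$$
It is tangent to $t^2$ at $t_+=w/2$. By the choice of $w$, it is also tangent to $t^{p+1}$ at $t_-=(w/(p+1))^{1/p}=(p+1)w/(4p)$. Since $L$ lies below both curves on $[0,\infty)$, we have $t_-\le1\le t_+$. Both inequalities are strict, because the curves have different slopes at $1$. Thus $2<w<4$, the interval in (a) is non-empty, and
$$t^{j+1}\ge\min(t^2,t^{p+1})\ge L(t)\qquad(t\ge0,\ 1\le j\le p). \tag{8}$$

*Upper bound in (a).* Write $b_e=\ell_e(0)$ and $\tilde\ell_e=\ell_e-b_e$. By (1), a user of sensitivity $s$ acts on the edge costs $\tilde\ell_e+(1-\theta_s)b_e$, where $\theta_s=\theta s\lambda/(1+s(\lambda-1))$. As $\lambda\to\infty$, $\theta_s\to\theta$ uniformly in $s$. For large $\lambda$, therefore, $T$ is a regular toll and
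$$\Gamma_p^{-1}\le w(1-\theta_s)\le1.$$

Let $f$ be a Nash flow and $f^*$ an optimal flow. Compare each user's path in $f$ with that user's path in $f^*$. Multiplying by $w$, applying the last bounds and integrating over users gives
$$w\sum_e\tilde\ell_e(f_e)(f_e^*-f_e)+\sum_eb_ef_e^*\ge\Gamma_p^{-1}\sum_eb_ef_e.$$
Applying (8) to each monomial with $t=f_e^*/f_e$ gives
$$f_e^*\tilde\ell_e(f_e^*)\ge\Gamma_p^{-1}f_e\tilde\ell_e(f_e)+w\tilde\ell_e(f_e)(f^*_e-f_e),$$
which also holds when $f_e=0$. Together these yield $\mathcal L(f^*)\ge\mathcal L(f)/\Gamma_p$.

*Part (b) and the lower bound in (a).* Put $q=(1-t_-)/(t_+-1)$ and $X=(nq)^{1/(p-1)}$. Route mass $(1+q)X$ over two disjoint paths. The first is one edge of latency $f^p$, and the second has $n$ edges of latency $f$.

Suppose the first path carries $\phi X$. The costs (1) of the two paths, divided by $X^p$, are $\phi^p+o(1)$ and $(1+q-\phi)/q+o(1)$ as $n\to\infty$, uniformly in $s$. So in Nash flows $\phi\to1$ and $\mathcal L/X^{p+1}\to1+q$. The split $(t_-X,\,qt_+X)$ is feasible and has
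$$\mathcal L/X^{p+1}=t_-^{p+1}+qt_+^2=L(t_-)+qL(t_+)=(1+q)/\Gamma_p.$$
This proves the lower bound. The rest of (b) is Theorem 1.

*Part (c).* Replace the second path by $n$ unit edges and route mass $n^{1/p}$. The second path costs at least $n$, and the first costs $f^p+O(1)$. The fraction of traffic on the first path therefore tends to one. The inefficiency tends to that of Pigou's example, which is $\Pi_p$. ∎

## V. Conclusion

Among regular network-agnostic mechanisms, nominal equivalence to flat prices is exactly what keeps heterogeneous traffic predictable. Marginal-cost pricing has this property for affine latencies and loses it for quadratic ones. For polynomial latencies, predictability is compatible with a price of anarchy of $\Gamma_p$ and no less. The results do not cover mechanisms that may inspect the whole network, and it remains open whether such mechanisms face the same threshold when demand is unknown.

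## References

[1] B. L. Ferguson, P. N. Brown, J. R. Marden, "Carrots or sticks? The effectiveness of subsidies and tolls in congestion games," arXiv:1910.02343.

[2] B. L. Ferguson, P. N. Brown, J. R. Marden, "The effectiveness of subsidies and tolls in congestion games," arXiv:2102.09655.

[3] P. N. Brown, J. R. Marden, "Optimal mechanisms for robust coordination in congestion games," *IEEE Trans. Automatic Control*, 2018.

[4] M. Beckmann, C. B. McGuire, C. B. Winsten, *Studies in the Economics of Transportation*, 1956.

[5] W. H. Sandholm, "Evolutionary implementation and congestion pricing," *Review of Economic Studies*, 2002.

[6] L. Fleischer, K. Jain, M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," *FOCS*, 2004.

[7] P. Marcotte, D. Zhu, "Equilibria with infinitely many differentiated classes of customers," in *Complementarity and Variational Problems*, SIAM, 1997.

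[8] J. M. Aguirre, A. J. Kleywegt, R. D. C. Monteiro, "Bicriteria traffic assignment," arXiv:2611.32682.

[9] F. Farokhi, W. Krichene, A. M. Bayen, K. H. Johansson, "A necessary and sufficient condition for the existence of potential functions for heterogeneous routing games," arXiv:1312.1075.

[10] I. Milchtaich, "Topological conditions for uniqueness of equilibrium in networks," *Mathematics of Operations Research*, 2005.

[11] M. Klimm, P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354.

[12] R. Colini-Baldeschi, M. Klimm, M. Scarsini, "Demand-independent optimal tolls," arXiv:1708.02737.

[13] D. Dumrauf, M. Gairing, "Price of anarchy for polynomial Wardrop games," *WINE*, 2006.

[14] A. Mas-Colell, "On a theorem of Schmeidler," *J. Mathematical Economics*, 1984.

[15] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149.

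[16] C. Papadimitriou, B. Peng, "Public goods games in directed networks," *EC*, 2021.

[17] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Computer and System Sciences*, 2003.

[18] A. Fabrikant, C. Papadimitriou, K. Talwar, "The complexity of pure Nash equilibria," *STOC*, 2004.

## Appendix

*Proof of Proposition 1:* Use the costs (1) throughout, rescaling the speeds and $\varepsilon$ accordingly.

(a) Given Nash flows $f$ and $f'$, add each user's two optimality inequalities and integrate. The flat terms cancel, leaving
$$\sum_e\big(\ell_e(f_e)-\ell_e(f'_e)\big)(f_e-f_e')\le0.$$
Every term is non-negative, so every term vanishes.

(b) The path costs are the partial derivatives of the convex function
$$\Phi(f)=\sum_e\int_0^{f_e}\ell_e+\sum_{i,P}f_{i,P}\frac{s_i}{1+s_i\kappa}\sum_{e\in P}h_{\ell_e},$$
whose minimizers are the Nash flows. Along the dynamics, $\dot\Phi$ is minus a weighted sum of cost variances, so $\Phi$ is non-increasing. For a minimizer $f^*$, let
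$$D=\sum_{i,P}\omega_i^{-1}f^*_{i,P}\log(f^*_{i,P}/f_{i,P})\ge0.$$
Then $\dot D=\nabla\Phi(f)\cdot(f^*-f)\le\Phi(f^*)-\Phi(f)$. Hence $\Phi(f(t))-\Phi(f^*)\le D(0)/t$.

(c) Express $\Phi$ in the edge flows of each population and minimize it to accuracy $\zeta<1$ by the ellipsoid method. Remove cycles, which cannot increase $\Phi$ because costs are non-negative, and decompose the result into polynomially many paths. Since $\nabla\Phi$ is Lipschitz, the users' total excess cost is at most $\Lambda\sqrt\zeta$, with $\log\Lambda$ polynomial in the input size.

Move all traffic whose excess is above $\varepsilon/2$ to cheapest paths. The mass moved is at most $2\Lambda\sqrt\zeta/\varepsilon$. For a suitable $\zeta$ with $\log(1/\zeta)$ polynomial, no path cost changes by more than $\varepsilon/4$. The result is an $\varepsilon$-Nash flow. ∎

*Proof of Lemma 1:* For non-constant $\ell$, let $U_\ell$ be the set of $f>0$ near which $T(\ell)$ is $C^1$ and at which $\ell$, $c_\ell(s_1,\cdot)$ and $c_\ell(s_2,\cdot)$ have positive derivatives. These three functions are strictly increasing, so $U_\ell$ is open and dense.

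Suppose $T(\ell)'/\ell'$ took one value $\kappa$ on all the sets $U_\ell$. By continuity, $T(\ell)-\kappa\ell$ would be constant for every non-constant $\ell$. Regularity gives the same for constant $\ell$, and at $s=1$ it gives $\kappa>-1$. So $T$ would be nominally flat.

Hence the ratio takes different values $\kappa_A\ne\kappa_B$ at two points $(\ell_A,f_A)$ and $(\ell_B,f_B)$, and we may take $f_A,f_B$ rational. Up to a factor independent of $X$, the quotient $\alpha_{X,2}/\alpha_{X,1}$ equals $(1+s_2\kappa_X)/(1+s_1\kappa_X)$, which is injective in $\kappa_X$. Thus $\rho\ne1$, and exchanging the labels if necessary gives $\rho>1$.

Finally, some $\kappa_X$ differs from $\kappa_0$. With $\ell_0=\ell_X$, there is then a rational $f_0$ near $f_X$ with $T(\ell_0)[f_0]\ne\kappa_0\ell_0(f_0)$. The derivative
$$\xi'(s)=\frac{T(\ell_0)[f_0]-\kappa_0\ell_0(f_0)}{(1+s\kappa_0)^2}$$
never vanishes. ∎

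*Proof of Lemma 2:* The problem Pure-Circuit asks for values in $\{0,1,\bot\}$ on nodes linked by gates with the following rules. Call $0$ and $1$ *pure*.

- NOT negates a pure input.
- NAND outputs $0$ if both inputs are $1$, and outputs $1$ if either input is $0$.
- PURIFY has two outputs. At least one is pure, and both equal the input if it is pure.

This problem is PPAD-complete even when every node is the output of exactly one gate and the input of exactly one gate [15, Corollary 2.3].

Represent NOT and NAND by an arc of threshold $\frac12$ from each input to the output. Represent PURIFY by a two-arc path from the input to each output. The two first arcs have thresholds $\frac14$ and $\frac34$, and the second arcs have threshold $\frac12$. Each node meets at most four arcs.

In a $\frac1{10}$-solution, read $z\le\frac18$ as $0$, read $z\ge\frac78$ as $1$, and read any other value as $\bot$. An arc whose tail reads $0$ has output $1$, and an arc whose tail reads $1$ has output $0$. A node reads $0$ if all its incoming outputs are $0$, and reads $1$ if one of them is $1$. This verifies NOT, NAND, and PURIFY on pure inputs.

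Any input value is at distance at least $\frac14$ from one of $\frac14$ and $\frac34$. The corresponding first arc has output $0$ or $1$, so that output of PURIFY is pure. ∎

*Proof of Lemma 3:* Fix $a=(u,v)$ and omit it from the subscripts. By (2), every node value has absolute value at most $12$. Thus $|\pi_0|\le14$ and $|\pi_{k+1}|\le24$.

Suppose some $y_j$ with $j<k$ is at a bound, and take the largest such $j$. If $y_j=2$, then
$$\pi_{j+1}+\dots+\pi_k=R(2-y_k)\ge R,$$
so $\pi_i\ge R/k$ for some $j<i\le k$. For $j\le m<i$, the variable $y_m$ is above its lower bound, and so $\pi_m\ge(\pi_{m+1}-\gamma)/\rho_m$. Therefore
$$\pi_j\ge R/(kg)-k\gamma>14.$$
This is impossible for $j=0$. It is also impossible for $j\ge1$, where $\pi_j=R(y_{j-1}-2)\le0$. The case $y_j=-1$ is the same with all signs reversed.

It follows that $|\pi_{j+1}-\rho_j\pi_j|\le\gamma$ for all $j<k$. Hence
$$|\pi_j-\rho^{\lfloor j/2\rfloor}\pi_0|\le kg\gamma=1\qquad(1\le j\le k).$$
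In particular $|\pi_j|\le15g$, so $|y_0-y_k|\le15kg/R=\delta/6$. Substituting in (2) gives the bound on the node values.

Finally, $|F_k-g(z_u-t_a)|\le24+1$, while $g\delta\ge26$. This gives the two implications. The last claim follows because $\gamma<1$. ∎

*Proof of Lemma 4:* Take six nodes $u,u',v,v',q_1,q_2$ and the following ten arcs.

| Threshold | Arcs |
|---|---|
| $1/2$ | $(u',u),\ (v',v),\ (q_1,v),\ (q_2,v)$ |
| $5/4$ | $(u,q_1),\ (v,u)$ |
| $3/2$ | $(u,u'),\ (v,v')$ |
| $7/4$ | $(u,q_2)$, a second arc $(v,u)$ |

In a $\delta$-solution put $X=z_u-\frac32$, $Y=z_v-\frac32$, $\sigma_X=y_{u'u}-\frac12$ and $\sigma_Y=y_{v'v}-\frac12$. Put $D_X=y_{q_1v}+y_{q_2v}-1$, and let $D_Y$ be $1$ minus the sum of the outputs of the two arcs $(v,u)$. Then
$$|X-\sigma_X+D_Y|\le\delta,\qquad|Y-\sigma_Y-D_X|\le\delta.$$
For $Z\in\{X,Y\}$, the threshold rules give:

- $|\sigma_Z|\le\frac12$, and $\sigma_Z=\pm\frac12$ if $\pm Z>\delta$;
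- $\pm D_Z\ge0$ if $\pm Z\ge-\delta$, and $D_Z=\pm1$ if $\pm Z>\frac14+\delta$.

Suppose $X>\delta$. If $Y>\delta$, then $Y\ge\frac12-\delta$, so $D_Y=1$ and $X<0$. If $Y\le\delta$, then $X\ge\frac12-\delta$, so $D_X=1$ and $Y\ge\frac12-\delta$. Both cases are contradictory.

The conditions are invariant under $(X,Y)\mapsto(Y,-X)$, applied also to $\sigma$ and $D$. Hence $|X|,|Y|\le\delta$. The arcs with thresholds $\frac54$ and $\frac74$ therefore have outputs in $\{0,1\}$, and $D_Y=0$. So $|\sigma_X|\le2\delta$ and $y_{u'u}\in(0,1)$. This forces $|z_{u'}-\frac12|\le\delta$, and thus $y_{uu'}\in(0,1)$.

For the determinant, let $W$ be the block of $\partial F_I/\partial y_I$ on the indices with $j<k$. Consider a variation $dy$ of the variables in $I$ for which $dF_{a,j}=0$ on these indices. For an arc with tail value $z$,
$$d\pi_{a,j}=-\rho^{\lfloor j/2\rfloor}dz\quad(0\le j\le k),\qquad d(y_{a,0}-y_{a,k})=-\psi\,dz,$$
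where $\psi=R^{-1}\sum_{j=1}^k\rho^{\lfloor j/2\rfloor}>0$. By (2),
$$(1+3\psi)\,dz_u=dy_{u'u},\qquad(1+\psi)\,dz_{u'}=dy_{uu'}.$$

If the two outputs are held fixed, the whole variation vanishes. So $W$ is nonsingular, and this remains true for every $\rho\ge1$ with $k$ and $R$ fixed. At $\rho=1$, the map $F$ is the gradient of the convex quadratic
$$\frac R2\sum_{a}\sum_{j=1}^k(y_{a,j-1}-y_{a,j})^2+\frac12\sum_vz_v^2-\sum_at_ay_{a,0}.$$
Thus $\det W>0$ at $\rho=1$, and by continuity for all $\rho\ge1$.

For the variations above,
$$dF_{uu',k}=dz_{u'}+(g-1)dz_u,\qquad dF_{u'u,k}=dz_u+(g-1)dz_{u'}.$$
The Schur complement of $W$ therefore has determinant
$$\frac{1-(g-1)^2}{(1+\psi)(1+3\psi)}<0.$$
Multiplying by $\det W>0$ proves the claim. ∎

*Proof of Lemma 5:* Since $\xi$ is continuous and strictly monotone, we can fix $H$ so that $|s-s_m|>\zeta$ implies $|\xi(s)-\xi(s_m)|>2/H$. If the lemma fails, there is a sequence of counterexamples, with arbitrary circuits, in which $M,K\to\infty$ and $\varepsilon\to0$. We show that (i)–(iii) eventually hold along a subsequence.

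For a strictly increasing $\ell$, compactness gives the following fact.

$(*)$ *If $f'$ stays bounded and $\hat c_\ell(s,f)\le\hat c_\ell(s,f')+o(1)$, where $s$ may vary along the sequence, then $f\le f'+o(1)$.*

There are at least $n\nu_bM/2$ bypasses of type $b$, so one of them carries at most $2f_0/\nu_b$. A user on any lane of type $b$ may switch to it. Since costs are non-negative, $(*)$ shows that all lane flows are bounded. Each edge beyond the lanes is fed by a bounded number of lanes. The cost of any path from the end of a lane to $d$ is therefore bounded along the sequence.

Dividing costs by $K$, we see that almost every user's lane minimizes $C_b(s,\text{lane flow})$ over all lanes, up to $o(1)$. By $(*)$, the flows on lanes of one type differ by $o(1)$. Pass to a subsequence on which the flows on type $b$ converge to $x_b$. Counting the total mass gives $\sum_b\nu_bx_b=f_0$.

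Let $U=\{b:x_b>f_0\}$. For $b\in U$ and a user in a band $b'\notin U$, (6) gives
$$C_b(s,x_b)>C_b(s,f_0)\ge C_{b'}(s,f_0)\ge C_{b'}(s,x_{b'}),$$
and the first gap is bounded below uniformly in $s$. Eventually, then, the lanes with types in $U$ carry only users from bands in $U$. This gives $\sum_{b\in U}\nu_bx_b\le f_0\sum_{b\in U}\nu_b$, so $U$ is empty. Hence $x_b=f_0$ for all $b$, which proves (i).

If $|s-s_m|>\zeta$, then $\xi(s)$ is at distance more than $1/H$ from the interval of band $b_m$. By (6), every lane of type $b_m$ costs this user at least $K(1/H-o(1))$ more than a bypass of the user's own band. This proves (ii).

Finally, a user on the most loaded copy of an edge may switch to its least loaded copy. Applying $(*)$ proves (iii). ∎
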